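# Path-Dependent NJ-ODEs without Conditional Independence: Observation Noise Identifies the Optimal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path-Dependent Neural Jump ODE (PD-NJ-ODE) learns the conditional expectation of a stochastic process from irregular, incomplete and noisy observations. Its convergence theorems require the decision to observe to be conditionally independent of the process, given the recorded past. We remove this requirement. The observation intensity may be the product of two unknown factors, one depending on the recorded past and one hidden. Observations may influence the future of the process, and the noise law may be unknown and depend on the hidden state. With a new loss function, the model converges almost surely to the optimal prediction, and it also learns the conditional law. The setting of Andersson et al. (2024) is a special case. The noise is what makes this possible: we show that without it no estimator is consistent.

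## 1 Introduction

The Neural Jump ODE (Herrera et al., 2021) and its path-dependent version (Krach et al., 2022) converge to the optimal online prediction of an irregularly observed process. Andersson et al. (2024) extended this guarantee to noisy observations and to observation times that depend on earlier observations. Their Section 4.1 explains the restriction that remains: every piece of information about the process that triggers a measurement must already be in the data. Unrecorded symptoms violate this condition and bias the forecast.

We improve their main theorem in three ways.

1. **Hidden dependence.** Observation times and masks may depend on the recorded past and, at the same time, on the current value of the process and on hidden confounders. Neither dependence has to be known or parametric.
2. **Conditional law under unknown noise.** From such observations the model learns the conditional law of the noise-free process. Their Section 3.3 needs the moments of the noise for this.
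3. **Explicit schedule.** Convergence holds almost surely along a deterministic schedule, with no regularity of the conditional expectation.

Observations that satisfy conditional independence need no new hypotheses. For the others we require intensities bounded above and below, a positive noise density, and a hidden state that does not react instantaneously to a measurement.

### 1.1 Related Work

The closest result is Theorem C.3 of Andersson et al. (2024). Later work treats input-output systems (Heiss et al., 2024), generative models (Crowell et al., 2025) and function-valued processes (Krach et al., 2026). The last paper also weakens the regularity required of the conditional expectation. To our knowledge, all published guarantees for these models assume independence or conditional independence of the process and the observation framework.

In biostatistics, inverse intensity weighting (Lin et al., 2004) assumes that recorded variables explain the visits. Hidden dependence is usually treated by joint models (see Pullenayegum and Lim, 2016), by log-Gaussian Cox models (Diggle et al., 2010; Xu et al., 2022) or by sensitivity analysis (Yiu and Su, 2023). Products of an observed and a hidden hazard are classical in duration analysis (Honoré, 1993).

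Our proof uses several known ideas.

- A positive joint density is determined by its full conditionals (Brook, 1964; Besag, 1974).
- Polynomials can extrapolate from positive counts to the count zero (Good and Toulmin, 1956; Wu and Yang, 2019).
- Repeated measurements can identify unknown noise (Kotlarski, 1967; Hu and Schennach, 2008).
- Measurement noise can act as a randomisation (Eckles et al., 2020).

Our score is a least-squares form of noise-contrastive estimation (Gutmann and Hyvärinen, 2012).

### 1.2 Outline of the Work

Section 2 recalls the model. Section 3 gives the new setting, the convergence theorem and its proof. Section 4 shows that three of the assumptions cannot be dropped, and Section 5 discusses consequences and limitations. Two lemmas on the network class are proved in the appendix.

## 2 Recall: the PD-NJ-ODE

### 2.1 Intuitive Example Application

Let $X$ describe the health of a patient. Some measurements are taken at appointments, and others because the patient decides to come in. The rate of the latter visits depends on how the patient feels, which is not recorded. It also depends on earlier test results, which may alarm or reassure the patient and may lead to treatment. We want to predict $X_t$ from the records, whether or not the patient comes in at time $t$.

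### 2.2 Technical Background and Mathematical Notation

Let $X$ be an adapted càdlàg $\mathbb R^d$-valued process on $[0,T]$, on a probability space with filtration $\mathbb F=(\mathcal F_t)$. Observations occur at stopping times $0=t_0<t_1<\dots<t_n\le T$, and $t_i=\infty$ for $i>n$. The $i$-th *record* is the $\mathcal F_{t_i}$-measurable tuple
$$(t_i,\ L_i,\ M_i,\ M_i\odot O_i).$$
Here $O_i$ is a noisy measurement, $M_i\in\{0,1\}^d\setminus\{0\}$ is a mask, and $L_i\in\{0,1\}$ is a label explained in Section 3.2. We take $L_0=0$ and $M_0=(1,\dots,1)$.

The *history* $h_t$ is the list consisting of record $0$ and all records with $t_i<t$. Let $F$ be a Borel function with $F(t,h_t)=\mathbb E[X_t\mid h_t]$ for almost every $t$. The optimal prediction is $\hat X_{t-}:=F(t,h_t)$. For $k\ge1$ with $\mathbb P(n\ge k)>0$, predictions are compared by
$$d_k(Y,\hat X)=\mathbb E\big[\,|Y_{t_k-}-\hat X_{t_k-}|\ \big|\ n\ge k\big].$$

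To a history $h$ we associate the path that linearly interpolates, at the record times, the forward-filled values, the coordinate-wise observation counts, the cumulated labels and time. Let $s(h)$ consist of $O_0$ and the truncated signature of this path, that is, its iterated integrals up to a chosen level. Write $h^{(i)}$ for the list of records $0,\dots,i$.

**Definition 2.1.** The PD-NJ-ODE is given by $H_{0-}=0$ and
$$H_{t_i}=\rho_{\theta_2}\big(H_{t_i-},t_i,s(h^{(i)})\big),\qquad \dot H_t=f_{\theta_1}\big(H_t,t,t_i,s(h^{(i)})\big)\ \text{ on }(t_i,t_{i+1}),\qquad G_t=g_{\theta_3}(H_t).$$
The three maps are ReLU networks whose depth is bounded by a fixed number allowing at least one hidden layer. The outputs of $f_{\theta_1}$ and $\rho_{\theta_2}$ are projected onto balls of trainable radii $\gamma_1$ and $\gamma_2$. We write $G_{t-}=G^\theta(t,h_t)$.

Andersson et al. (2024) take $Y=G$ and use the loss
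$$\frac1n\sum_{i=1}^n|M_i\odot(O_i-Y_{t_i-})|^2.\tag{1}$$
Their Theorem C.3 gives $d_k(Y,\hat X)\to0$ for empirical minimisers, along a suitable random sequence of sample sizes. Besides moment and positivity conditions, it assumes that:

- the noise is additive, centred, i.i.d. and independent, and $X$ is not observed at a jump;
- $F$ is continuous, and continuously differentiable in $t$, with polynomial bounds;
- $X$ is conditionally independent of $t_k$ given $h^{(k-1)}$;
- $X_{t_k-}$ is conditionally independent of $(n,M_k)$ given $(t_k,h^{(k-1)})$.

## 3 PD-NJ-ODE with Hidden Dependence between $X$ and the Observation Framework

### 3.1 Intuition on the Role of the Noise

This subsection is heuristic. Suppose observations arrive at rate $a(t,h_t)\Lambda_t$ and have density $p_t$, where $\Lambda$ and $p$ are hidden. If $q$ observations arrive in quick succession at time $t$, their values have a density roughly proportional to
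$$w(o_1,\dots,o_{q-1})\ \mathbb E\big[\Lambda_t^q\,p_t(o_1)\cdots p_t(o_q)\mid h_t\big].$$
The unknown factor $w$ comes from $a$. It does not involve the last value, so it cancels from the conditional law of that value given the others.

The second factor is symmetric, so this one conditional law gives all of its full conditionals. Noise makes the factor positive, and then the conditionals determine it up to a constant. We thus recover the conditional law of a measurement, tilted by $\Lambda_t^q$, for every $q\ge1$. It remains to extrapolate to $q=0$ without knowing the normalising constants.

### 3.2 Setting with Hidden Dependence

Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$ for which $\|p\|_*:=\int(1+|o|)|p(o)|\,do$ is finite, and let $x(p)$ be the mean of $p$. Fix $b\ge1$ and a possibly empty set $\mathcal M$ of masks. The space $\mathcal Z=[1,b]^{\mathcal M}\times\mathcal D$ is Polish for the metric induced by $|(\lambda,p)|=|\lambda|+\|p\|_*$. For a mask $M$, we write $o^M$ for the corresponding subvector and $p^M$ for the marginal density. A density is called *positive* if it is positive almost everywhere.

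Records with $L_i=0$ are called *scheduled*, and those with $L_i=1$ *spontaneous*.

**Assumption 3.1.**

(i) We have $\mathbb E[n]<\infty$ and $\mathbb E\max_{i\le n}|M_i\odot O_i|^2<\infty$. For each $k\ge1$ there is $\eta_k>0$ with $\mathbb P(M_{k,j}=1\mid t_k,h_{t_k})\ge\eta_k$ on $\{k\le n\}$ for all $j$.

(ii) The version $F$ satisfies $\mathbb E[O_{i,j}\mid t_i,h_{t_i},L_i,M_i]=F_j(t_i,h_{t_i})$ on $\{1\le i\le n,\ L_i=0,\ M_{i,j}=1\}$.

(iii) There is an adapted càdlàg $\mathcal Z$-valued process $Z=(\Lambda,p)$, the *hidden state*, such that $p_t$ is positive, $x(p_t)=X_t$ and $\mathbb E\int_0^T\!\int|o|^2p_t(o)\,do\,dt<\infty$.

(iv) Spontaneous records have masks in $\mathcal M$. For each $M\in\mathcal M$ there is a Borel function $a^M$ with $0<\underline a\le a^M\le\bar a<\infty$ such that, for all non-negative $\mathbb F$-predictable $\psi(t,o)$,
$$\mathbb E\sum_{i:\,L_i=1,\,M_i=M}\psi(t_i,O_i^M)=\mathbb E\int_0^T\!\!\int\psi(t,o)\,a^M(t,h_t)\,\Lambda^M_{t-}\,p^M_{t-}(o)\,do\,dt.\tag{2}$$

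(v) There is a finite set $\mathcal T\subset[0,T]$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for all $i$,
$$\mathbb P\Big(t_{i+1}\le t_i+\delta\ \text{ or }\sup_{t_i\le s\le(t_i+\delta)\wedge T}|Z_s-Z_{t_i-}|>\epsilon\ \Big|\ \mathcal F_{t_i}\Big)\le\epsilon$$
on the event that record $i$ is spontaneous, $|X_{t_i-}|\le1/\epsilon$ and $\operatorname{dist}(t_i,\mathcal T)\ge\epsilon$.

The estimator uses only the records, $\mathcal M$ and the upper bound $b$. If all records after time $0$ are spontaneous, then (ii) is void and no labels are needed.

**Remark 3.2.** Assumption C.1 of Andersson et al. (2024) implies Assumption 3.1 with $\mathcal M=\emptyset$ and all $L_i=0$. Their moment and mask conditions give (i). Their conditional independence, no-jump and noise conditions give (ii), by their Proposition 4.5 and the proof of their Lemma C.4. For (iii), let $p_t$ be the density of $\mathcal N(X_t,I)$. Items (iv) and (v) are void.

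**The model output.** Let $\varphi_\sigma$ be the centred Gaussian density with covariance $\sigma^2I$, and let $\varphi=\varphi_1$. We read $G^\theta$ as a list of vectors $\lambda_l$, clipped to $[1,b]^{\mathcal M}$, and points $y_{l,j}\in\mathbb R^d$, for $l\le J$ and $j\le J'$. With a trainable bandwidth $\sigma$, these define
$$p_l=\frac1{J'}\sum_j\varphi_\sigma(\cdot-y_{l,j}),\qquad \Gamma^\theta(t,h)=\frac1J\sum_l\delta_{(\lambda_l,p_l)}.$$

For a probability measure $\Gamma$ on $\mathcal Z$, put $Y^\Gamma=\int x(p)\,d\Gamma$, and let $\mathcal L^M(\Gamma)$ be the law of $x(p)^M$ under $\Gamma$. The forecast is $Y^\theta_{t-}=Y^{\Gamma^\theta(t,h_t)}$. It is the average of the $y_{l,j}$, so it is an ordinary PD-NJ-ODE output.

Let $\Theta_m$ be the set of parameters with all layer dimensions at most $m$, including the input and output layers. We also require all weights, biases and radii to be bounded by $m$, and $\sigma\in[1/m,1]$.

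**The loss.** Fix $M\in\mathcal M$ and suppress it from the notation. Thus $\lambda,p,O_i$ stand for $\lambda^M,p^M,O_i^M$, and $\varphi$ has the matching dimension. For $\Gamma$ concentrated on positive densities, define
$$u_q^\Gamma(o_1,\dots,o_q)=\frac{\int\lambda^q\,p(o_1)\cdots p(o_q)\,d\Gamma}{\int\lambda^q\,d\Gamma},\qquad v^\Gamma=\int|o|\,u_1^\Gamma(o)\,do.$$
Let $\bar u_q^\Gamma=\int u_q^\Gamma\,do_q$, and let $c_q^\Gamma=u_q^\Gamma/\bar u_q^\Gamma$ be the conditional density of the last value. Set $D_q^\Gamma=c_q^\Gamma/(c_q^\Gamma+\varphi(o_q))$ and
$$S_q^\Gamma(o_1,\dots,o_q)=\big(1-D_q^\Gamma(o_1,\dots,o_q)\big)^2+\int D_q^\Gamma(o_1,\dots,o_{q-1},y)^2\varphi(y)\,dy\ \in[0,2].$$

A *burst* $B_{i,q}$ is the event that the records $i,\dots,i+q-1$ exist, are all spontaneous with mask $M$, and satisfy $t_{i+q-1}\le t_i+\delta$. With $\Gamma_i=\Gamma^\theta(t_i,h_{t_i})$, the loss of one path is
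$$\begin{aligned}\ell_\theta={}&\sum_{i=1}^n\frac{1-L_i}{i^2}\,\big|M_i\odot(O_i-Y^\theta_{t_i-})\big|^2\\&+\sum_{M\in\mathcal M}\sum_{i=1}^n\Big[\mathbf 1_{B_{i,1}}\big(|O_i|-v^{\Gamma_i}\big)^2+\sum_{q=1}^Q\delta^{1-q}\,\mathbf 1_{B_{i,q}}\,S_q^{\Gamma_i}(O_i,\dots,O_{i+q-1})\Big].\end{aligned}\tag{3}$$
For $\mathcal M=\emptyset$ this is (1) with the weight $1/n$ replaced by $i^{-2}$. Let $\hat\Phi_N(\theta)$ be the average of (3) over $N$ independent paths, with $Q=Q_N$ and $\delta=\delta_N$.

### 3.3 Convergence Theorem with Hidden Dependence

We write $W_1$ for the Wasserstein distance of order one.

**Theorem 3.3.** *Let Assumption 3.1 hold. Choose deterministic sequences $m_N,Q_N\to\infty$ and $\delta_N\to0$ with*
$$\log m_N+Q_N\log(1/\delta_N)=o(\log N),\tag{4}$$
*and let $\theta_N$ minimise $\hat\Phi_N$ over $\Theta_{m_N}$. Then the following hold for almost every training sequence, with expectations taken over an independent test path.*

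*(a) For every $k\ge1$ with $\mathbb P(n\ge k)>0$, we have $d_k(Y^{\theta_N},\hat X)\to0$.*

*(b) For every $M\in\mathcal M$,*
$$\mathbb E\int_0^TW_1\Big(\mathcal L^M\big(\Gamma^{\theta_N}(t,h_t)\big),\ \operatorname{Law}(X_t^M\mid h_t)\Big)^2dt\longrightarrow0.$$
*In particular, $\mathbb E\int_0^T|M\odot(Y^{\theta_N}_{t-}-\hat X_{t-})|^2dt\to0$.*

One admissible choice is $m_N=\lceil\log N\rceil$, $Q_N=\lceil\sqrt{\log N}\rceil$ and $\delta_N=1/\log N$.

The earlier proofs rest on an orthogonal projection identity, which fails for spontaneous records. The next three lemmas replace it. We put $\beta=\bar ab$ and continue to suppress $M$. The first lemma makes the formula of Section 3.1 precise.

**Lemma 3.4.** *For each $q\ge1$ there are Borel functions $w_{q,\delta}(t,h,o_1,\dots,o_{q-1})$ with*
$$\frac{\underline a^{\,q}}{(q-1)!}\mathbf 1_{\{t\le T-\delta\}}\le w_{q,\delta}\le\frac{\bar a^{\,q}}{(q-1)!}\tag{5}$$
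*such that, for all Borel $\phi$ with $|\phi|\le1$,*
$$\Big|\delta^{1-q}\,\mathbb E\sum_i\mathbf 1_{B_{i,q}}\phi(t_i,h_{t_i},O_i,\dots,O_{i+q-1})-\mathbb E\int_0^T\!\!\int(\phi\,w_{q,\delta})(t,h_t,o)\,\Lambda_t^q\prod_{r=1}^qp_t(o_r)\,do\,dt\Big|\le\varepsilon_q(\delta).$$
*Here $\varepsilon_q(\delta)\le2T\beta^q/(q-1)!$, and $\varepsilon_q(\delta)\to0$ as $\delta\to0$.*

*Proof.* Put $s_1=t$. Let $h^{[j]}$ be $h$ followed by spontaneous records with mask $M$, times $s_1,\dots,s_{j-1}$ and values $o_1,\dots,o_{j-1}$. Define
$$w_{q,\delta}=\delta^{1-q}\int_{t<s_2<\dots<s_q\le(t+\delta)\wedge T}\ \prod_{j=1}^qa(s_j,h^{[j]})\,ds_2\cdots ds_q.$$
This function does not involve $o_q$, and it satisfies (5).

Apply (2) to $\mathbf 1_A\mathbf 1_{(t_l,t_{l+1}]}\psi$ with $A\in\mathcal F_{t_l}$. For bounded predictable $\psi$ this gives, on $\{l\le n\}$,
$$\mathbb E\big[\mathbf 1_{B_{l+1,1}}\psi(t_{l+1},O_{l+1})\mid\mathcal F_{t_l}\big]=\mathbb E\Big[\int_{t_l}^{t_{l+1}\wedge T}\!\!\!\int\psi(s,o)\,a(s,h^{(l)})\,\Lambda_{s-}p_{s-}(o)\,do\,ds\ \Big|\ \mathcal F_{t_l}\Big].\tag{6}$$

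*Freezing the hidden state.* Fix $i$ and let $\bar t=(t_i+\delta)\wedge T$. For $1\le r\le q$, write $l=i+r-1$ and
$$V_r=\mathbb E\big[\mathbf 1_{B_{i,q}}\phi(t_i,h_{t_i},O_i,\dots,O_{i+q-1})\mid\mathcal F_{t_l}\big].$$
On $B_{i,r}$, take $h=h_{t_i}$ and $(s_j,o_j)=(t_{i+j-1},O_{i+j-1})$ for $j\le r$, and define
$$\tilde V_r=\int_{t_l<s_{r+1}<\dots<s_q\le\bar t}\int\phi(t_i,h,o_1,\dots,o_q)\prod_{j=r+1}^q a(s_j,h^{[j]})\,\Lambda_{t_i-}p_{t_i-}(o_j)\,do_j\,ds_j.$$
We have $V_q=\tilde V_q$ on $B_{i,q}$ and $V_r=\mathbb E[\mathbf 1_{B_{i,r+1}}V_{r+1}\mid\mathcal F_{t_l}]$. Backward induction with (6) for $V_r$, and direct integration for $\tilde V_r$, give
$$|V_r|,\ |\tilde V_r|\le\frac{(\beta(\bar t-t_l))^{q-r}}{(q-r)!}\quad\text{on }B_{i,r}.\tag{7}$$

The first term in the lemma equals $\delta^{1-q}\sum_i\mathbb E[\mathbf 1_{B_{i,1}}V_1]$. By (2), the second equals $\delta^{1-q}\sum_i\mathbb E[\mathbf 1_{B_{i,1}}\tilde V_1]$. Since $\sum_i\mathbb P(B_{i,1})\le\beta T$, (7) gives the stated bound on $\varepsilon_q$.

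*The error from freezing.* Fix $\epsilon\le1/(2q)$, and let $\delta\le\epsilon$ be small enough for (v). Let $K_r$ be the part of $B_{i,r}$ on which
$$|X_{t_i-}|\le\frac1{2\epsilon},\qquad\operatorname{dist}(t_i,\mathcal T)\ge2\epsilon,\qquad|Z_{t_l-}-Z_{t_i-}|\le(r-1)\epsilon.$$
We claim that $|V_r-\tilde V_r|\le C\epsilon\delta^{q-r}$ on $K_r$, with $C$ depending only on $q,\bar a,b$. This holds for $r=q$. Assume it for $r+1$, and work on $K_r$. There, (v) applies to record $l$. Denote the exceptional event in (v) by $U$, so that $\mathbb P(U\mid\mathcal F_{t_l})\le\epsilon$.

For $s>t_l$, the indicator of $\{s\le\bar t,\ |Z_{s-}-Z_{t_l-}|>\epsilon\}$ is predictable and vanishes off $U$. Hence (6) yields
$$\mathbb P(B_{i,r+1}\mid\mathcal F_{t_l})\le\beta\delta,\qquad\mathbb P(B_{i,r+1}\setminus K_{r+1}\mid\mathcal F_{t_l})\le\beta\delta\epsilon.$$
By the induction hypothesis and (7), $V_r$ is therefore within $C\epsilon\delta^{q-r}$ of $\mathbb E[\mathbf 1_{B_{i,r+1}}\tilde V_{r+1}\mid\mathcal F_{t_l}]$.

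Now $\tilde V_{r+1}$ is a function of $(t_{l+1},O_{l+1})$ and of $\mathcal F_{t_l}$-measurable variables, so we can evaluate the last expectation by (6). Off $U$ we have $t_{l+1}>\bar t$, and
$$\|\Lambda_{s-}p_{s-}-\Lambda_{t_i-}p_{t_i-}\|_1\le bq\epsilon\quad\text{for }t_l<s\le\bar t.$$
Thus the integral in (6) is within $C\epsilon\delta^{q-r}$ of $\tilde V_r$ off $U$. On $U$ it is within $C\delta^{q-r}$ of $\tilde V_r$. This proves the claim.

We use the claim on $K_1$ and (7) on $B_{i,1}\setminus K_1$, and sum over $i$ with (2). The difference in the lemma is then at most
$$C\epsilon T+C\,\mathbb E\int_0^T\mathbf 1\big\{|X_t|>1/(2\epsilon)\text{ or }\operatorname{dist}(t,\mathcal T)<2\epsilon\big\}\,dt.$$
This bound does not depend on $\phi$ and tends to $0$ with $\epsilon$. ∎

Let $\mu_1$ be the image of $dt\otimes\mathbb P$ under $(t,\omega)\mapsto(t,h_t)$. Let $\Pi(t,h)$ be a regular conditional law of $Z_t$ given $(t,h_t)$ under $dt\otimes\mathbb P$, chosen to be concentrated on positive densities. By (iii), we have $\iint|z|^2\,d\Pi\,d\mu_1<\infty$. Moreover, for $\mu_1$-almost every $(t,h)$,
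$$Y^\Pi=F,\qquad\mathcal L^M(\Pi)=\operatorname{Law}(X_t^M\mid h_t=h).$$

We call a probability kernel $\Gamma(t,h)$ *admissible* if it is concentrated on positive densities and $\int|z|\,d\Gamma$ is bounded. Every $\Gamma^\theta$ is admissible. Define
$$e_q(\Gamma,\Pi)=\int(D_q^\Gamma-D_q^\Pi)^2\,\big(c_q^\Pi+\varphi(o_q)\big)\,\bar u_q^\Pi\,do\ \in[0,2],$$
$$\mathcal R_0(\Gamma)=\mathbb E\sum_{i=1}^n\frac{1-L_i}{i^2}\,\big|M_i\odot(Y^\Gamma-F)(t_i,h_{t_i})\big|^2,$$
$$\mathcal R(\Gamma)=\mathcal R_0(\Gamma)+\sum_{M\in\mathcal M}\int\Big[\beta\,(v^\Gamma-v^\Pi)^2+\sum_{q\ge1}\frac{\beta^q}{(q-1)!}\,e_q(\Gamma,\Pi)\Big]d\mu_1.$$
Let $\Psi_N(\Gamma)$ be the expectation of (3) with $\Gamma$ in place of $\Gamma^\theta$. Let $\Psi_N^*$ be its expectation with $(F,\Pi)$ in place of $(Y^\theta,\Gamma^\theta)$. Both are finite by (i)–(iv).

**Lemma 3.5.** *Uniformly over admissible $\Gamma$,*
$$\Psi_N(\Gamma)=\Psi_N^*+\mathcal E_N(\Gamma)+o(1),\qquad\text{where }0\le\mathcal E_N\le\mathcal R.$$
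*Moreover, $\mathcal E_N(\Gamma_N)\to0$ implies $\mathcal R(\Gamma_N)\to0$.*

*Proof.* By (ii), the scheduled records contribute $\mathcal R_0(\Gamma)$ to $\Psi_N(\Gamma)-\Psi_N^*$. By (2) and conditioning on $h_t$, the term containing $v$ contributes
$$\int a\,\Big(\int\lambda\,d\Pi\Big)(v^\Gamma-v^\Pi)^2\,d\mu_1.\tag{8}$$

For positive numbers $c,\varphi$ and any $D$, we have
$$(1-D)^2c+D^2\varphi=(c+\varphi)\Big(D-\frac c{c+\varphi}\Big)^2+\frac{c\varphi}{c+\varphi}.$$
It follows that
$$\int(S_q^\Gamma-S_q^\Pi)\,c_q^\Pi\,do_q=\int(D_q^\Gamma-D_q^\Pi)^2(c_q^\Pi+\varphi)\,do_q.$$
Apply Lemma 3.4 to $(S_q^\Gamma-S_q^\Pi)/2$ and condition on $h_t$. We may integrate over $o_q$ first, because $w_{q,\delta}$ does not depend on it. Up to an error $2\varepsilon_q(\delta_N)$, the bursts of length $q$ thus contribute
$$\int\Big(\int\lambda^q\,d\Pi\Big)\int w_{q,\delta_N}\,(D_q^\Gamma-D_q^\Pi)^2(c_q^\Pi+\varphi)\,\bar u_q^\Pi\,do\,d\mu_1.\tag{9}$$

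Define $\mathcal E_N$ as the sum of $\mathcal R_0$ and of the terms (8) and (9), over $M\in\mathcal M$ and $q\le Q_N$. Dominated convergence gives $\sum_q\varepsilon_q(\delta_N)\to0$, and (5) gives $0\le\mathcal E_N\le\mathcal R$.

For the last claim, (8) is at least $\underline a\int(v^\Gamma-v^\Pi)^2d\mu_1$, and (9) is at least
$$\frac{\underline a^{\,q}}{(q-1)!}\Big(\int e_q\,d\mu_1-2\delta_N\Big).$$
So if $\mathcal E_N(\Gamma_N)\to0$, every term of $\mathcal R(\Gamma_N)$ tends to $0$. Since $e_q\le2$, their sum does too. ∎

The next lemma is the identification step. It requires no compactness of the approximating sequence.

**Lemma 3.6.** *Let $\Pi,\Gamma_1,\Gamma_2,\dots$ be probability measures on $\mathcal Z$ with finite first moments, concentrated on positive densities. If $v^{\Gamma_\nu}\to v^\Pi$ and $e_q(\Gamma_\nu,\Pi)\to0$ for every $q$, then*
$$W_1\big(\mathcal L^M(\Gamma_\nu),\mathcal L^M(\Pi)\big)\to0.$$

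*Proof.* Quantities belonging to $\Gamma_\nu$ carry a superscript $\nu$, and those belonging to $\Pi$ carry none. It suffices to prove the conclusion along a subsequence of any given subsequence, so we pass to subsequences freely. The weight in $e_q$ is positive almost everywhere. By a diagonal argument we may therefore assume that $c_q^\nu\to c_q$ almost everywhere for all $q$.

*Step 1: $u_q^\nu\to u_q$ almost everywhere and in $L^1$, for every $q$.* For $q=1$ we have $u_1=c_1$, and Scheffé's lemma applies. Assume the claim for $q-1$, and consider
$$\varrho_\nu=\frac{u_q^\nu}{u_q}=\frac{\bar u_q^\nu}{\bar u_q}\cdot\frac{c_q^\nu}{c_q}.$$
The first factor does not depend on $o_q$, and the second tends to $1$. Hence
$$\frac{\varrho_\nu(o_1,\dots,o_{q-1},y)}{\varrho_\nu(o_1,\dots,o_{q-1},y')}\to1\quad\text{for almost every }(o_1,\dots,o_{q-1},y,y').$$
As $\varrho_\nu$ is symmetric, the same holds for each of its $q$ arguments. Changing one argument at a time, we obtain $\varrho_\nu(o)/\varrho_\nu(o')\to1$ for almost every pair $(o,o')$.

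By Fubini's theorem we can fix $o'$ such that this holds for almost every $o$. Along a subsequence, $\varrho_\nu(o')\to\alpha\in[0,\infty]$. Then $u_q^\nu\to\alpha u_q$ and $\bar u_q^\nu\to\alpha\bar u_q$ almost everywhere.

Because $1\le\lambda\le b$, we have $\bar u_q^\nu\le b\,u_{q-1}^\nu$. The right-hand side converges almost everywhere and in $L^1$. The generalised dominated convergence theorem gives $1=\int\bar u_q^\nu\to\alpha$. So $\alpha=1$, and Scheffé's lemma completes the induction. A further diagonal argument gives one subsequence for all $q$.

*Step 2: removing the tilt.* Let $\kappa_r=\int p^{\otimes r}d\Pi$, and define $\kappa_r^\nu$ likewise. For $q\ge r$, let $u_{q,r}$ be the marginal of $u_q$ in its first $r$ arguments. Then
$$\iint(\lambda\lambda')^q\big(p'^{\otimes r}-p^{\otimes r}\big)\,\Pi(d\lambda,dp)\,\Gamma_\nu(d\lambda',dp')=\Big(\int\lambda^qd\Pi\Big)\Big(\int\lambda^qd\Gamma_\nu\Big)\big(u^\nu_{q,r}-u_{q,r}\big).\tag{10}$$
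The $L^1$-norm of the right-hand side is at most $b^{2q}\|u_q^\nu-u_q\|_1$. With $(\lambda\lambda')^q$ replaced by $1$, the left-hand side becomes $\kappa_r^\nu-\kappa_r$.

Given $\epsilon>0$, the Weierstrass theorem applied to $s^{-r}$ yields a polynomial $\sum_{q\ge r}A_qs^q$ within $\epsilon$ of $1$ on $[1,b^2]$. Taking this linear combination of the identities (10), we find
$$\|\kappa_r^\nu-\kappa_r\|_1\le2\epsilon+\sum_{q\ge r}|A_q|\,b^{2q}\,\|u_q^\nu-u_q\|_1.$$
The sum has finitely many terms, so Step 1 gives $\kappa_r^\nu\to\kappa_r$ in $L^1$ for every $r$.

*Step 3: removing the noise.* Step 1 and $v^\nu\to v$ imply, for each $R$,
$$\zeta_\nu(R):=\int_{|o|>R}|o|\,u_1^\nu(o)\,do\ \longrightarrow\ \zeta(R):=\int_{|o|>R}|o|\,u_1(o)\,do.$$
Draw $p$ from $\Gamma_\nu$, and then draw $o_1,\dots,o_r$ independently from $p$. Put $\bar o=\frac1r\sum_jo_j\mathbf 1_{\{|o_j|\le R\}}$. A conditional variance bound and the inequality $\kappa_1^\nu\le b\,u_1^\nu$ give
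$$\mathbb E|\bar o-x(p)|\le R/\sqrt r+b\,\zeta_\nu(R).$$
The corresponding bound holds for $\Pi$. The two laws of $\bar o$ are at $W_1$-distance at most $R\|\kappa_r^\nu-\kappa_r\|_1$. Therefore
$$\limsup_\nu W_1\big(\mathcal L^M(\Gamma_\nu),\mathcal L^M(\Pi)\big)\le2R/\sqrt r+2b\,\zeta(R).$$
Let $r\to\infty$ and then $R\to\infty$. ∎

We need two more facts, which are proved in Appendices A and B.

**Lemma 3.7.** *We have $\inf_m\inf_{\theta\in\Theta_m}\mathcal R(\Gamma^\theta)=0$.*

**Lemma 3.8.** *Under (4), almost surely $\Psi_N(\Gamma^{\theta_N})-\inf_{\theta\in\Theta_{m_N}}\Psi_N(\Gamma^\theta)\to0$.*

*Proof of Theorem 3.3.* Fix a training sequence for which Lemma 3.8 holds, and write $\Gamma_N=\Gamma^{\theta_N}$. Any fixed parameter $\theta$ belongs to $\Theta_{m_N}$ for large $N$. Lemmas 3.5 and 3.8 therefore give
$$\limsup_N\mathcal E_N(\Gamma_N)\le\mathcal R(\Gamma^\theta).$$
Lemma 3.7 now shows that $\mathcal E_N(\Gamma_N)\to0$. By Lemma 3.5, $\mathcal R(\Gamma_N)\to0$.

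Fix $M\in\mathcal M$. Every subsequence has a further subsequence along which the hypotheses of Lemma 3.6 hold at $\mu_1$-almost every $(t,h)$. Hence $W_1(\mathcal L^M(\Gamma_N),\mathcal L^M(\Pi))\to0$ in $\mu_1$-measure. This distance is at most $b(v^{\Gamma_N}+v^\Pi)$, which converges in $L^2(\mu_1)$. Vitali's theorem gives (b). The statement about $Y^{\theta_N}$ follows because the mean is $1$-Lipschitz for $W_1$.

For (a), put $\Delta=Y^{\Gamma_N}-F$. By (i) and (2), for every coordinate $j$,
$$\begin{aligned}\eta_k\,\mathbb E\big[\mathbf 1_{\{k\le n\}}\Delta_j(t_k,h_{t_k})^2\big]&\le\mathbb E\big[\mathbf 1_{\{k\le n\}}M_{k,j}\,\Delta_j(t_k,h_{t_k})^2\big]\\&\le k^2\,\mathcal R_0(\Gamma_N)+\beta\sum_{M\in\mathcal M}\int|M\odot\Delta|^2d\mu_1.\end{aligned}$$
The right-hand side tends to $0$. The Cauchy–Schwarz inequality gives (a). ∎

### 3.4 Examples of Processes Satisfying the Assumptions

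By Remark 3.2, every example satisfying the assumptions of Andersson et al. (2024) is covered. The following class has hidden dependence.

**Example 3.9 (Diffusions with confounding and treatment).** Let $\xi=(X,X')$, where $X'$ is a hidden confounder. Suppose that $\xi_0\in L^2$ and
$$d\xi_t=\mu(t,\xi_t,h_t)\,dt+\varsigma(t,\xi_t,h_t)\,dW_t$$
with bounded coefficients. Their dependence on $h_t$ models treatment. Let $\Lambda_t$ be a uniformly continuous $[1,b]^{\mathcal M}$-valued function of $\xi_t$, where the masks in $\mathcal M$ cover all coordinates. Let $p_t$ be the density of $\mathcal N(X_t,\Sigma(\xi_t))$, with $\Sigma$ bounded, uniformly continuous and uniformly positive definite.

Spontaneous records follow (2), with arbitrary Borel functions $a^M$ taking values in $[\underline a,\bar a]$. Complete scheduled records with density $p_t$ are taken at time $0$ and at a fixed finite set of times $\mathcal T$.

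Item (iii) and the moment conditions in (i) follow from $\mathbb E\sup_t|\xi_t|^2<\infty$ and (2). The mask condition holds with $\eta_k=\underline a/(|\mathcal M|\beta)$. For (ii), choose $F(t,h_t)=\mathbb E[X_t\mid h_t]$ also at each $t\in\mathcal T$.

For (v), take $\delta<\epsilon$. The next record arrives within time $\delta$ with conditional probability at most $|\mathcal M|\beta\delta$. Doob's inequality bounds the increments of $\xi$ uniformly, and $Z$ is a uniformly continuous function of $\xi$ on sets where $X$ is bounded.

## 4 Necessity of the Assumptions

One pair of models shows that three parts of Assumption 3.1 cannot be dropped. Let $T=d=1$ and $X_t=\xi t$ with $\xi\in\{-1,1\}$. Put
$$c_1=\tfrac34,\qquad c_{-1}=\tfrac14,\qquad r_t=\frac{c_\xi}{1-c_\xi t}.$$
All records after time $0$ are spontaneous, and any noise is additive, i.i.d. and independent.

- In **Model I**, $\mathbb P(\xi=1)=1/2$ and the observation intensity is $r_t$.
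- In **Model II**, $\mathbb P(\xi=1)=3/4$. The intensity is $1/(2-t)$ up to $t_1$ and $r_t$ afterwards.

With Gaussian noise, Model I satisfies Assumption 3.1 with $a=1/4$, $\Lambda=4r$ and $b=12$.

**Proposition 4.1.** *Let $b\ge12$. After any one of the following changes to Assumption 3.1, no estimator converges in $d_1$, even in probability, for all permitted models.*

*(a) The observations are noise-free, with (v) imposed on $(\Lambda,X)$.*

*(b) The factor $\Lambda$ may jump at observation times.*

*(c) The factor $a$ may vanish.*

*Proof.* In both models,
$$\mathbb P(\xi=s,\ t_1\in dt)=\tfrac12c_s\,dt\qquad\text{for }s=\pm1,\ t\in(0,1].$$
Given $(\xi,t_1)$, the subsequent records have the same law in both. If $n=0$, the data consist of $O_0$ alone, which is independent of $\xi$. Hence the data have the same law in the two models.

On $\{t\le t_1\}$, however, Bayes' formula gives
$$\hat X_{t-}=-\frac{t^2}{4-2t}\ \text{ in Model I},\qquad\hat X_{t-}=\frac t2\ \text{ in Model II}.\tag{11}$$
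The pseudo metric $d_1$ depends only on the law of the data, and these two predictions are a positive distance apart. No estimator can converge to both.

It remains to check that both models are permitted in each case. In (a), the first observation reveals $\xi$. The intensity in Model II is then a function of the history, so we can take $\Lambda\equiv1$. In (b), use Gaussian noise, put $a=1/4$, and let $\Lambda$ be four times the intensity. In (c), use Gaussian noise and set $a=0$ after $t_1$ in both models. This preserves the equality of the laws and (11), and Model II again has $\Lambda\equiv1$. ∎

**Remark 4.2 (The loss has to change).** Consider Model I with Gaussian noise. Before the first observation, the minimiser of the expected loss (1) over all predictions is
$$\frac{\mathbb E[O_1/n\mid t_1=t]}{\mathbb E[1/n\mid t_1=t]}.$$
We have $\mathbb P(\xi=1\mid t_1=t)=3/4$. Jensen's inequality gives $\mathbb E[1/n\mid\xi=1,\,t_1=t]\ge1/(1+\log4)>1/3$. Since $1/n\le1$, the minimiser is positive, whereas the optimal prediction (11) is negative.

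## 5 Practical Implications of the Convergence Result

**Nonlinear functionals.** For every Lipschitz function $\psi$ and every $M\in\mathcal M$, Theorem 3.3(b) gives
$$\frac1J\sum_l\psi\big(x(p_l)^M\big)\longrightarrow\mathbb E[\psi(X_t^M)\mid h_t]\quad\text{in }L^2(dt\otimes\mathbb P),$$
with no retraining.

**Nonlinear observation models.** Suppose that $X=\phi(\xi)$, that $\phi$ has a known Lipschitz left inverse, and that $\mathcal M$ contains the complete mask. Taking $\psi$ to be this inverse yields $\mathbb E[\xi_t\mid h_t]$. No training observations of $\xi$ are needed, in contrast to the approach in Section 3.3 of Andersson et al. (2024).

**Limitations.** An upper bound $b$ for the hidden factor must be supplied, although every valid bound gives the same limit. Like the earlier theorems, ours concerns global minimisers of the empirical loss. We prove no rate and report no experiments. Long bursts are rare, so we expect the worst-case rate to be slow. Related extrapolation problems for Poisson mixtures already have rates slower than any power of $N$ (Ali, 2026).

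## 6 Conclusion

Conditional independence between the process and the observation framework is not needed for consistent online prediction with a PD-NJ-ODE. Under Assumption 3.1, noisy observations in quick succession carry enough information to remove both the recorded and the hidden selection. The resulting estimator learns the optimal prediction and the conditional law without knowing the sampling mechanism or the noise distribution. Its rate of convergence remains open.

## References

- E. Ali (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
- W. Andersson, J. Heiss, F. Krach, J. Teichmann (2024). Extending path-dependent NJ-ODEs to noisy observations and a dependent observation framework. *TMLR*. arXiv:2307.13147.
- J. Besag (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36.
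- D. Brook (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika* 51.
- R. A. Crowell, F. Krach, J. Teichmann (2025). Neural jump ODEs as generative models. arXiv:2510.02757.
- P. Diggle, R. Menezes, T. Su (2010). Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C* 59.
- R. M. Dudley (2002). *Real Analysis and Probability*. Cambridge University Press.
- D. Eckles, N. Ignatiadis, S. Wager, H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
- I. J. Good, G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- M. Gutmann, A. Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
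- J. Heiss, F. Krach, T. Schmidt, F. B. Tambe-Ndonfack (2024). Nonparametric filtering, estimation and classification using neural jump ODEs. arXiv:2412.03271.
- C. Herrera, F. Krach, J. Teichmann (2021). Neural jump ordinary differential equations: consistent continuous-time prediction and filtering. *ICLR*.
- B. Honoré (1993). Identification results for duration models with multiple spells. *Rev. Econ. Stud.* 60.
- Y. Hu, S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
- O. Kallenberg (2021). *Foundations of Modern Probability*, 3rd ed. Springer.
- A. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
- I. Kotlarski (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- F. Krach, O. Löthgren, J. Teichmann (2026). Operator neural jump ODEs: $L^2$-optimal prediction in function spaces. arXiv:2607.23110.
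- F. Krach, M. Nübel, J. Teichmann (2022). Optimal estimation of generic dynamics by path-dependent neural jump ODEs. arXiv:2206.14284.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- H. Lin, D. Scharfstein, R. Rosenheck (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Stat. Soc. B* 66.
- E. Pullenayegum, L. Lim (2016). Longitudinal data subject to irregular observation: a review of methods with a focus on visit processes, assumptions, and study design. *Stat. Methods Med. Res.* 25.
- Y. Wu, P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- G. Xu, J. Zhang, Y. Li, Y. Guan (2022). Bias-correction and test for mark-point dependence with replicated marked point processes. arXiv:2207.09931.
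- S. Yiu, L. Su (2023). Accommodating informative visit times for analysing irregular longitudinal data: a sensitivity analysis approach with balancing weights estimators. arXiv:2305.16018.

## Appendix

### A Approximation by the PD-NJ-ODE

Let $\tau(h)$ be the last record time of $h$. As in Krach et al. (2022), we use the jump network for the value at $\tau(h)$ and the ODE network for the time derivative.

**Lemma A.1.** *Let $\mu$ be a finite Borel measure on the pairs $(t,h)$ with $\tau(h)\le t\le T$. For each output dimension, the functions $G^\theta$ are dense in $L^2(\mu)$.*

*Proof.* Let $\tilde O$ be the path associated with $h$. Its full signature determines $\tau(h)$ and all integrals $\int_0^{\tau(h)}s^r\,d\tilde O_s$. By the density of polynomials, the signature and $O_0$ therefore determine $\tilde O$.

The path in turn determines $h$. Indeed, the record times are the times at which an observation count first reaches a new integer, and the path values at these times give the rest of each record.

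An injective Borel map between standard Borel spaces generates the Borel $\sigma$-algebra of its domain (Kechris, 1995, Section 15.A). So, as the truncation level grows, the $\sigma$-algebras generated by $(t,s(h))$ increase to the Borel $\sigma$-algebra. By martingale convergence and the density of $C_c^\infty$ in $L^2$ of a finite measure, it suffices to approximate $\chi(t,s(h))$ for $\chi\in C_c^\infty$.

ReLU networks with one hidden layer approximate continuous functions locally uniformly (Leshno et al., 1993). Choose networks $\rho_\nu\to\chi$ and $f_\nu\to\partial_t\chi$ in this sense, ignoring their other inputs. Take the radii $\gamma_2=\sup|\chi|+1$ and $\gamma_1=\sup|\partial_t\chi|+1$, and the identity as readout. The outputs
$$\rho_\nu\big(\tau(h),s(h)\big)+\int_{\tau(h)}^tf_\nu\big(t',s(h)\big)\,dt'$$
are uniformly bounded and converge pointwise to $\chi(t,s(h))$. Hence they converge in $L^2(\mu)$. ∎

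*Proof of Lemma 3.7.* Consider the finite measure $\mu=\mu_1+\mathbb E\sum_{i=1}^ni^{-2}\delta_{(t_i,h_{t_i})}$. For kernels, put
$$\mathbf d(\Gamma,\Gamma')=\|W_1(\Gamma,\Gamma')\|_{L^2(\mu)},$$
where $W_1$ is now taken on $\mathcal Z$.

*Step 1: $\mathcal R$ is $\mathbf d$-continuous on admissible kernels.* Suppose that $\mathbf d(\Gamma_\nu,\Gamma)\to0$. Then $Y^{\Gamma_\nu}\to Y^\Gamma$ in $L^2(\mu)$. Passing to a subsequence, we may assume that $W_1(\Gamma_\nu,\Gamma)\to0$ almost everywhere.

The functional $v$ is $W_1$-continuous, and $v^{\Gamma_\nu}\le b\big(\int|z|\,d\Gamma+W_1(\Gamma_\nu,\Gamma)\big)$. Hence $v^{\Gamma_\nu}\to v^\Gamma$ in $L^2(\mu)$.

The map $z\mapsto\lambda^qp^{\otimes q}$ is bounded and continuous into $L^1$. So $u_q^{\Gamma_\nu}$ and $\bar u_q^{\Gamma_\nu}$ converge in $L^1$. Their limits are positive, and therefore $D_q^{\Gamma_\nu}\to D_q^\Gamma$ locally in measure. Bounded convergence gives $e_q(\Gamma_\nu,\Pi)\to e_q(\Gamma,\Pi)$, and then $\mathcal R(\Gamma_\nu)\to\mathcal R(\Gamma)$.

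*Step 2: truncation.* Let $E_R$ be the set of $(t,h)$ where $\int|z|^2d\Pi\le R$ and $Y^\Pi=F$. Let $F^R$ be $F$ clipped coordinate-wise to $[-R,R]$. Define $\Gamma^R=\Pi$ on $E_R$. Elsewhere, let $\Gamma^R$ be the point mass at $(\mathbf 1,\varphi(\cdot-F^R))$. Then $\Gamma^R$ is admissible and has bounded second moment.

We have $|Y_j^{\Gamma^R}-F_j|\le|F_j|\mathbf 1_{\{|F_j|>R\}}$. By (i), (ii) and Jensen's inequality, dominated convergence applies and gives $\mathcal R_0(\Gamma^R)\to0$. The other terms of $\mathcal R(\Gamma^R)$ are integrals over $E_R^c$ of functions bounded by $C(1+\int|z|^2d\Pi)$, $\mu_1$-almost everywhere. Since $\mu_1(E_R^c)\to0$, we get $\mathcal R(\Gamma^R)\to0$. By Step 1 it remains to approximate a fixed $\Gamma^R$ in $\mathbf d$.

*Step 3: discretisation.* Every probability kernel into a Polish space is the law of a jointly Borel function $z(t,h,U)$, with $U$ uniform on $[0,1]$ (Kallenberg, 2021). Represent $\Gamma^R$ in this way, take independent copies $U_l$, and set
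$$\Gamma_J=\frac1J\sum_{l\le J}\delta_{z(\cdot,\cdot,U_l)}.$$
Empirical measures on a separable metric space converge weakly almost surely (Dudley, 2002, Theorem 11.4.1). Together with the strong law for $|z|$, this gives $W_1(\Gamma_J,\Gamma^R)\to0$ almost surely at every $(t,h)$. Moreover,
$$W_1(\Gamma_J,\Gamma^R)^2\le2\int|z|^2d\Gamma_J+2\int|z|^2d\Gamma^R.$$
The right-hand side is uniformly integrable in $J$, and its expectation is bounded in $(t,h)$. Thus $\mathbb E\,\mathbf d(\Gamma_J,\Gamma^R)^2\to0$. Fix $J$ and values of the $U_l$ for which this distance is small and the $J$ atoms are square-integrable functions of $(t,h)$.

Approximate these atoms in $L^2(\mu)$ by finitely valued functions. Only finitely many densities $p$ then occur. For a common small $\sigma$, each $p*\varphi_\sigma$ is close to $p$ in $\|\cdot\|_*$. The map $y\mapsto\varphi_\sigma(\cdot-y)$ is continuous with linear growth in this norm. Replacing each $p$ by a $W_1$-close empirical measure with $J'$ atoms therefore gives a close mixture of the form used in $\Gamma^\theta$.

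The resulting $\lambda_l$ and $y_{l,j}$ are bounded Borel functions of $(t,h)$. Lemma A.1 approximates them in $L^2(\mu)$ by a model output. The same continuity and linear growth turn this into an approximation in $\mathbf d$. ∎

### B Convergence of the Monte Carlo Approximation

*Proof of Lemma 3.8.* Write $m=m_N$, $Q=Q_N$, $\delta=\delta_N$ and $A=m\delta^{-Q}$. By (4), $A=N^{o(1)}$. We may assume $m\ge2$ and $\delta\le1/2$, so that $Q\le A$. Constants $C$ do not depend on $N$ and may change from line to line.

*Step 1: an envelope.* Expand the squares involving $Y^\theta$ and $v$ in (3), and remove the terms that do not depend on $\theta$. Call the result $\tilde\ell_\theta$. We have $|H_t|\le m(1+T)$, so $|G^\theta|$, $|Y^\theta|$ and $v^{\Gamma^\theta}$ are at most $m^C$. Therefore
$$|\tilde\ell_\theta|\le A^CV,\qquad V=1+\sum_{i=1}^n(L_i+i^{-2})(1+|M_i\odot O_i|).$$

The variable $V$ is square-integrable. For the sum with weights $i^{-2}$ this follows from (i). The sum with weights $L_i$ has a compensator bounded by $C\int_0^T\|p_t\|_*dt$, which lies in $L^2$ by (iii). Its compensated version has second moment at most $\mathbb E\sum_iL_i(1+|M_i\odot O_i|)^2$, which is finite by (2) and (iii).

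Put $W=V+n+\max_{i\le n}|M_i\odot O_i|$. Then $\mathbb E[W]<\infty$, and the Cauchy–Schwarz inequality gives $\mathbb E[VW^{1/2}]<\infty$.

*Step 2: a finite net.* Let $R=N^{1/5}$ and work on $\{W\le R\}$. The set $\Theta_m$ is a union of at most $m^C$ boxes of dimension at most $m^C$, one for each architecture. The interpolated paths have length at most $CR^2$, and the truncation level is at most $m$. So every signature feature is bounded by $(CR^2)^m$.

Each network is $m^C$-Lipschitz in its input and $m^C(1+|\text{input}|)$-Lipschitz in its parameters. We use Gronwall's inequality between observations and iterate over at most $R+1$ jumps. Within a box, this gives
$$|G^\theta(t,h_t)-G^{\theta'}(t,h_t)|\le e^{m^CR}\,|\theta-\theta'|_\infty.$$

For $\sigma\ge1/m$ and $|y|\le m^C$, the function $\log\varphi_\sigma(o-y)$ is Lipschitz in $(y,\sigma)$ with constant $m^C(1+|o|)^2$. A common Lipschitz constant for the logarithms of positive functions also holds for the logarithm of their sum. Hence $\log c_q$ is Lipschitz in $(G^\theta,\sigma)$ with constant $m^C\sum_{r\le q}(1+|o_r|)^2$. The same is true of $D_q$, which is a logistic function of $\log c_q-\log\varphi$.

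It follows that $\tilde\ell_\theta\mathbf 1_{\{W\le R\}}$ is $e^{A^CR}$-Lipschitz in $\theta$ on each box. These functions therefore have a $1/N$-net in the supremum norm with at most $\exp(N^{1/5+o(1)})$ elements.

*Step 3: uniform convergence.* The truncated losses are bounded by $A^CR=N^{1/5+o(1)}$. Hoeffding's inequality and a union bound show that some element of the net has an empirical mean more than $N^{-1/10}$ from its expectation with probability at most
$$2\exp\big(N^{1/5+o(1)}-N^{2/5-o(1)}\big).$$
This is summable. By the Borel–Cantelli lemma, the uniform deviation of the truncated losses tends to $0$ almost surely.

For the remainder we have
$$|\tilde\ell_\theta|\,\mathbf 1_{\{W>R\}}\le A^CR^{-1/2}\,VW^{1/2}.$$
By the strong law for $VW^{1/2}$, its empirical mean and its expectation are almost surely at most $N^{-1/10+o(1)}$, uniformly in $\theta$.

Thus the empirical mean of $\tilde\ell_\theta$ differs from its expectation by $o(1)$, uniformly on $\Theta_{m_N}$ and almost surely. The difference in the lemma is at most twice this uniform deviation, because $\theta_N$ minimises the empirical mean. ∎
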